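# On the Identifiability and Estimation of Functional Causal Models When Selection on All Variables Is Flatter Than the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study functional causal models on any number of variables when the probability of being sampled is an unknown function of all of them. We assume that this probability is bounded away from zero, or that its logarithm has polynomially bounded increments. The noise densities are assumed positive and continuous, with log-concave tails that fall off faster than the selection can. For additive noise models with Lipschitz mechanisms, we show that the graph and the mechanisms (up to additive constants) are then identifiable if and only if there is no reversible linear-Gaussian edge, where Gaussianity is understood up to an admissible reweighting. For noise densities proportional to $\exp(-|t|^\alpha)$ and increments of order $|x|^\gamma$, the required condition $\alpha>1+\gamma$ is sharp: without it, no graph can be distinguished from any other. When the selection probability is bounded away from zero, we also give sufficient conditions for models with merely continuous mechanisms and for post-nonlinear models. Finally, on compact classes of identifiable additive noise models with a common unknown graph, we recover the graph and estimate the mechanisms at the optimal rate $(\log n)^{-(\alpha-1-\gamma)/\alpha}$. The general theorems take $\gamma\ne1$; order 1 is handled by passing to a larger order.

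## 1 Introduction

Whether a unit ends up in a data set often depends on the quantities under study. Volunteers for a health survey, for instance, differ from the population in both their exposures and their outcomes, and the analyst rarely knows how. Such selection destroys the independence between cause and noise on which functional causal models rely (Shimizu et al., 2006; Hoyer et al., 2009; Zhang & Hyvärinen, 2009).

Zhang et al. (2016) studied these models for two variables, under selection that depends on the effect alone. They observed that unrestricted selection on both variables makes either direction compatible with the data. They left three problems open: selection on both cause and effect, structure learning with more than two variables, and identification of post-nonlinear mechanisms. We address all three, for light-tailed noise. We let the selection be an unknown, possibly discontinuous function of all the variables, restrict only how fast it can vary, and ask:

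- How strong can such selection be before the causal graph ceases to be identifiable?
- Below that limit, can the causal mechanisms be recovered, and how quickly?

On the first question, constraint-based methods allow general selection but return only an equivalence class (Spirtes et al., 1999). Rank constraints give further information in linear Gaussian models (Dai et al., 2025). Qiu et al. (2026b) recover the graph of an additive noise model under deterministic truncation, which leaves the derivatives of the log-density unchanged on the observed region. The selection considered here can reshape the density at will on any bounded region, so no local property survives it. We show that the graph survives nonetheless. For Lipschitz mechanisms and noise tails that are log-concave and steeper than the selection, the only remaining ambiguity in the graph is the reversal of linear-Gaussian edges. No genericity, faithfulness or differentiability assumption is used.

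On the second question, nonparametric recoverability requires graphical restrictions on the selection (Bareinboim et al., 2014), and bounds on the selection probability ordinarily yield only intervals (Aronow & Lee, 2013). When the causal structure is *given*, tails are known to help. This is the idea of identification at infinity (D'Haultfœuille & Maurel, 2013). It has been used, with selection probabilities bounded below, by Wang & Miao (2024) for light-tailed errors, by Ma et al. (2024) for Gaussian means and regressions, and by Qiu et al. (2026a) for treatment effects in several parametric families. We use the same idea to match two mechanisms once their directions agree. Our main work lies in showing that the directions must agree. Tails have also been used for causal discovery without selection, in heavy-tailed linear models (Gnecco et al., 2021).

Section 2 describes the setting. Section 3 treats the direction between two variables, and Section 4 treats whole graphs and their mechanisms. Section 5 gives an estimator and a matching lower bound. The proofs are in the supplementary material at the end.

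## 2 Selection on All Variables

An additive noise model (ANM) $M$ consists of equations

$$X_j=f_j(X_{\mathrm{pa}(j)})+E_j,\qquad j=1,\dots,d,$$

on a directed acyclic graph (DAG). The noise terms are independent, with positive continuous densities $p_j$ on $\mathbb R$. The graph has an edge $k\to j$ exactly when $f_j$ actually depends on $x_k$. The population density is $p_M(x)=\prod_jp_j(x_j-f_j(x))$.

Let $S$ indicate inclusion in the sample, and put $s(x)=P(S=1\mid X=x)$. We observe only draws from

$$q(x)\propto s(x)\,p_M(x).$$

The indicator $S$ may also depend on unobserved variables, since only $s$ enters this formula.

**The Selection Mechanism** Let $\mathcal B$ be the class of Borel functions $h$, on any Euclidean space, such that for some constant $K$

$$|h(u)-h(v)|\le K\rho(u,v)\quad\text{for all }u,v.\tag{1}$$

A selection $s:\mathbb R^d\to(0,1]$ is *admissible* if $\log s\in\mathcal B$. We consider two settings.

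- **(O) Overlap.** Here $\rho\equiv1$, and we put $\gamma=0$. Admissibility means $\inf s>0$. Mechanisms may be any continuous functions.
- **(G$_\gamma$) Growth of order $\gamma\ge0$.** Here $\rho(u,v)=(1+|u-v|)(1+|u|+|v|)^\gamma$. Mechanisms are Lipschitz.

Order 0 contains every logistic selection with a Lipschitz score, such as a ReLU network. It also contains finite products of these, multiplied by any measurable selection that is bounded away from zero. Probit selection with a Lipschitz score has order 1. Unless stated otherwise, the results hold in both settings. The identifiability results need no knowledge of $K$.

**The Noise** Write $F\approx G$ if $F-G\in\mathcal B$. A noise density $p$ is *steep* if $-\log p\approx V$ for a convex function $V:\mathbb R\to\mathbb R$ with

$$V(t)/|t|^{1+\gamma}\to\infty\quad\text{as }|t|\to\infty.$$

We call such a $V$ a *steep potential*. The condition concerns only the tails, so $p$ may have any shape on a bounded interval. Densities proportional to $\exp(-|t|^\alpha)$ are steep when $\alpha>1+\gamma$, and all finite Gaussian mixtures are steep when $\gamma<1$.

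A density $p$ is *Gaussian-like* if $\log p\approx\log\phi$ for some Gaussian density $\phi$. Under (O), this says that $p/\phi$ is bounded above and away from zero.

**Equivalent Models** Two models $M$ and $\tilde M$ are *equivalent* if some admissible selections $s$ and $\tilde s$ give them the same observed distribution. This holds if and only if

$$\log p_M\approx\log p_{\tilde M}.\tag{2}$$

Indeed, equality of the observed distributions gives inequality (1) for $\log(p_M/p_{\tilde M})$ outside a null set, and hence everywhere by continuity. Conversely, given (2), take $s=\min(1,p_{\tilde M}/p_M)$ and $\tilde s=\min(1,p_M/p_{\tilde M})$.

One indeterminacy is unavoidable. Call $\tilde M$ a *version* of $M$ if, for each $j$ and some constant $\delta_j$,

$$\tilde f_j=f_j+\delta_j,\qquad \log\tilde p_j(t)\approx\log p_j(t+\delta_j).$$

Every version of $M$ is equivalent to $M$. We call $M$ *identifiable* if every ANM equivalent to it is a version of it. All versions have the same graph, the same direct effects, and the same counterfactuals for a unit with given observed values.

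## 3 Identifiability of Causal Direction

We begin with two variables, $Y=f(X)+E$, where $f$ is not constant.

### 3.1 Without Selection

A backward model $X=g(Y)+\tilde E$ gives the same density as the forward model exactly when

$$U(x)+V(y-f(x))=W(x-g(y))+c(y),$$

where $U,V,W,c$ are the negative log-densities of $X,E,\tilde E,Y$. Hoyer et al. (2009) and Zhang & Hyvärinen (2009) differentiate this identity and obtain a differential equation with few solutions. Selection on a single variable changes only $U$ or $c$, so differentiation is still available to Zhang et al. (2016).

### 3.2 With Selection on Both Variables

By (2), we now know only that

$$U(x)+V(y-f(x))\approx W(x-g(y))+c(y).\tag{3}$$

This relation cannot be differentiated, and it imposes no constraint on a bounded set. It is nevertheless rigid.

**Theorem 1** *Let $\gamma\ne1$, and let $X$ and $E$ have steep densities. Then an equivalent ANM from $Y$ to $X$ exists if and only if $f$ is affine and both $X$ and $E$ are Gaussian-like.*

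The backward noise is subject to no tail or shape condition. The conclusion is exact: a deviation of $f$ from linearity, however small and however localized, identifies the direction.

The main step of the proof shows that $f$ must be monotone, say increasing. The upper tail of $E$ then forces $f$ to be concave, and the lower tail forces it to be convex.

Both tails are needed, even without selection. Take $p_X(x)=\exp(x-e^x)$, $p_E(t)=\exp(-t-e^{-t})$ and $Y=X+E$. Each density is log-concave with one steep tail, yet $X+\log(1+e^{-Y})$ is independent of $Y$. This is one of the exceptional cases of Zhang & Hyvärinen (2009).

## 4 Identifiability of the Graph and the Mechanisms

We now allow any number of variables. In Sections 4.1–4.3 the assumptions on the noise concern only the true model $M$. The rival may be any ANM allowed by the setting.

### 4.1 General Results

**Theorem 2** *Suppose that $M$ satisfies the following assumptions.*

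*$A_1$. We have $\gamma\ne1$, and every noise density is steep.*

*$A_2$. There is no edge $k\to j$ such that $E_j$ is Gaussian-like and $f_j$ is affine in $x_k$ for every value of the other parents.*

*Then $M$ is identifiable.*

For example, take Gaussian noise and continuous mechanisms that are nonlinear in each parent. The graph and the mechanisms (up to constants) are then determined by the selected distribution, whatever the selection, as long as its probability is bounded away from zero.

### 4.2 When the Noise Is Gaussian-Like

For Lipschitz mechanisms we can dispense with $A_2$ and describe all equivalent models. Call an edge $k\to j$ *reversible* if

1. $E_k$ and $E_j$ are both Gaussian-like;
2. $f_j=ax_k+b$, with a constant $a\ne0$ and a function $b$ that does not depend on $x_k$; and
3. there is no other directed path from $k$ to $j$.

Suppose the two noise terms are exactly Gaussian, with variances $\sigma_k^2$ and $\sigma_j^2$, and move their means into the mechanisms. Put $\tau^2=\sigma_j^2+a^2\sigma_k^2$. The *reversal* of the edge replaces the two equations by

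$$X_j=af_k+b+\tilde E_j,\qquad X_k=f_k+\frac{a\sigma_k^2}{\tau^2}(X_j-af_k-b)+\tilde E_k,$$

with centered Gaussian noise terms of variances $\tau^2$ and $\sigma_j^2\sigma_k^2/\tau^2$. The joint density is unchanged. By condition 3 there is a causal order in which $j$ immediately follows $k$, and exchanging them gives a causal order of the new model.

This is the classical Gaussian arc reversal (Shachter & Kenley, 1989). Rothenhäusler et al. (2018) use reversals of linear edges to describe equivalence in Gaussian additive models without selection.

Let $M^\circ$ be a version of $M$ obtained by replacing each Gaussian-like noise density with a corresponding Gaussian density.

**Theorem 3** *Let $M$ satisfy $A_1$ and have Lipschitz mechanisms. An ANM is equivalent to $M$ if and only if it is a version of a model obtained from $M^\circ$ by finitely many reversals. In particular:*

*a) $M$ is identifiable if and only if it has no reversible edge.*

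*b) If $E_j$ is not Gaussian-like, then node $j$ has the same parents and, up to a constant, the same mechanism in every equivalent ANM.*

Since reversals preserve the population distribution, admissible selection adds no ambiguity about graphs or mechanisms to what is already present in unselected data from $M^\circ$.

### 4.3 When the Selection Is as Steep as the Noise

Identifiability is lost all at once when the selection catches up with the noise.

**Corollary 4** *Consider (G$_\gamma$) for any $\gamma\ge0$. Let $p_j(t)\propto\exp(-|t/\sigma_j|^\alpha)$ for all $j$, where $\alpha>0$. Then the models equivalent to $M$ are as described in Table 1.*

Table 1: The threshold for identifiability.

| Condition | Equivalent models |
|---|---|
| $\alpha>1+\gamma$ and $\alpha\ne2$ | All have the graph of $M$ and its mechanisms up to constants. |
| $\alpha=2>1+\gamma$ | The same holds if and only if $M$ has no reversible edge. |
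| $\alpha\le1+\gamma$ | Every DAG occurs, with every choice of Lipschitz mechanisms. |

A tail condition is needed under (O) as well. If $\log p_j$ is Lipschitz, as for Laplace or Student noise, then adding to $f_j$ any bounded continuous function of the non-descendants of $j$ gives an equivalent model.

### 4.4 With Post-Nonlinear Distortions

A post-nonlinear (PNL) model has equations $\psi_j(X_j)=f_j(X_{\mathrm{pa}(j)})+E_j$, where each $\psi_j$ is an unknown increasing $C^1$ diffeomorphism of $\mathbb R$. Equivalence is defined as before and is again characterized by (2).

**Theorem 5** *Under (O), let $M$ and $\tilde M$ be equivalent PNL models, both with steep noise densities. Suppose that $M$ has no edge $k\to j$ for which $E_j$ is Gaussian-like and, for every value of the other parents, $x_k\mapsto f_j$ is constant or a homeomorphism of $\mathbb R$. Then:*

*a) The graphs coincide, and $\tilde f_j=\lambda_jf_j+\mathrm{const}$ for some $\lambda_j>0$.*

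*b) If $f_j$ is unbounded, then also $\tilde\psi_j=\lambda_j\psi_j+\mathrm{const}$.*

The condition in b) is necessary. If $f_j$ is bounded, changing $\psi_j$ on a bounded interval changes the log-density by a bounded function.

## 5 Estimation

Let $\gamma\ne1$, and fix $\alpha>1+\gamma$ and $K$. Let $\mathcal M$ be the class of ANMs, on all DAGs, whose mechanisms are $K$-Lipschitz with $f_j(0)=0$ and whose noise densities are $e^{-V_j}$, with $V_j$ convex and

$$|t|^\alpha/K-K\le V_j(t)\le K(1+|t|)^\alpha.$$

By the Arzelà–Ascoli theorem, $\mathcal M$ is compact under locally uniform convergence of the $f_j$ and $V_j$.

We observe $n$ independent draws from a density $q=e^hp_M$, where $M\in\mathcal M$ and $h$ satisfies (1) with constant $K$. Noise that is log-concave only up to a term in $\mathcal B$ is covered by absorbing that term in $h$. Put

$$r_n=(\log n)^{-(\alpha-1-\gamma)/\alpha}.$$

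### 5.1 With Constraints on Probability Ratios

We avoid estimating the selection, in the spirit of the minimum distance method of Ma et al. (2024). Let $Q_n$ be the empirical distribution and $\epsilon_n=n^{-1/3}$. For bounded axis-parallel boxes $A$ and $B$, let $\rho(A,B)$ be the supremum of $\rho$ on $A\times B$. A model $N\in\mathcal M$, with distribution $P_N$, *fits* if for all such boxes

$$(Q_n(A)-\epsilon_n)\,P_N(B)\le e^{K\rho(A,B)}\,(Q_n(B)+\epsilon_n)\,P_N(A).\tag{4}$$

Let $\hat M$ be any fitting model with the fewest edges, or an arbitrary model if none fits.

**Theorem 6** *Let $\mathcal C\subset\mathcal M$ be a compact set of models that have a common graph and no reversible edges, and let $L>0$. There are constants $C$ and $n_0$ such that, for all $n\ge n_0$, all $M\in\mathcal C$ and all $h$ as above, the following holds with probability at least $1-n^{-2}$. The model $\hat M$ has the true graph, and*

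$$\max_j\ \sup_{|z|\le L}|\hat f_j(z)-f_j(z)|\le Cr_n.$$

The estimator uses neither $\mathcal C$ nor its graph.

### 5.2 A Matching Lower Bound

**Theorem 7** *Let $M\in\mathcal M$ have $p_j(t)\propto\exp(-|t|^\alpha)$ at a node $j$ with at least one parent. Let $\varphi\not\equiv0$ be a Lipschitz function of these parents, with $\varphi(0)=0$ and $|\varphi|\le1$. Obtain $M_\delta$ from $M$ by replacing $f_j$ with $f_j+\delta\varphi$.*

*For some $c>0$ and each $n\ge2$, there are selections for $M$ and for $M_{cr_n}$, whose logarithms satisfy (1) with constant $K$, such that the total variation distance between the laws of the two samples of size $n$ tends to zero.*

If $M$ has no reversible edge, the models $M_\delta$ with $0\le\delta\le\delta_0$ form a class as in Theorem 6, for small $\delta_0$ and a slightly larger $K$. Hence the rate $r_n$ cannot be improved. Its exponent vanishes exactly at the threshold of Corollary 4. For Gaussian noise under (O) it is $(\log n)^{-1/2}$, the rate found by Ma et al. (2024) for a single Gaussian mean.

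## 6 Conclusion and Discussions

For Lipschitz additive noise models with steep noise, we have determined which models can be confused after admissible selection on all the variables. The graph and the mechanisms can change only through linear-Gaussian reversals and additive constants. Under overlap, identifiability extends to continuous and to post-nonlinear mechanisms, under the conditions of Theorems 2 and 5. The identifiability proofs use only (2), so they also cover dependent noise terms whose copula density is bounded above and away from zero.

The results have limits. They exclude selection that vanishes on a region, and they do not subsume the setting of Zhang et al. (2016), where selection on the effect may decay arbitrarily fast. The noise laws are identified only up to an admissible reweighting, so population averages are in general not identified. All the information lies in the tails, which is why the optimal rate is logarithmic. Our estimator is a theoretical construction, and an efficient algorithm remains to be found. Noise with only one steep tail and general latent confounding are also left open.

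## Supplementary Material

### S1 Preliminaries

Except in the proof of Corollary 4, $\gamma\ne1$. Put $\omega(u)=(1+|u|)^\gamma$ and $\Delta_a\phi(t)=\phi(t+a)-\phi(t)$. Call a map *admissible* if it is continuous, under (O), or Lipschitz, under (G$_\gamma$). The following facts come directly from (1).

- **(B1)** $\mathcal B$ is a vector space, and $h\circ T\in\mathcal B$ whenever $h\in\mathcal B$ and $T$ is admissible. Its members are $O((1+|u|)^{1+\gamma})$.
- **(B2)** If $h\in\mathcal B$, then $h(x,y)-h(x',y)=O(\omega(y))$ for fixed $x,x'$.
- **(B3)** Under (G$_\gamma$), a continuous $\phi$ belongs to $\mathcal B$ if $\Delta_a\phi=O(\omega)$ uniformly in $|a|\le1$.

If $V$ is a steep potential, convexity shows that its right derivative satisfies $V'(t)/\omega(t)\to\pm\infty$ as $t\to\pm\infty$.

We say that $\phi$ is *nearly affine* or *nearly quadratic* if $\phi\approx P$ for a polynomial $P$ of degree at most one or two, respectively. If a steep potential is nearly quadratic, (B1) forces $\gamma<1$ and a positive coefficient of $t^2$. The corresponding density is then Gaussian-like, and Gaussian densities are steep.

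**Lemma S1** *Let $\phi:\mathbb R\to\mathbb R$ be continuous.*

*(i) If $\phi(u+v)\approx\phi(u)+\phi(v)$ on $\mathbb R^2$, then $\phi$ is nearly affine.*

*(ii) If $(a,u,v)\mapsto\Delta_a\Delta_u\Delta_v\phi(0)$ belongs to $\mathcal B$, then $\phi$ is nearly quadratic.*

*Proof.* We use the doubling argument of Hyers (1941) and Aoki (1950). Let $\psi$ be continuous, with

$$|\psi(u+v)-\psi(u)-\psi(v)|\le C(1+|u|+|v|)^\gamma.$$

Then there is a number $m$ such that

$$|\psi(t)-mt|\le C'\omega(t).\tag{5}$$

For $\gamma<1$, successive terms of the sequence $2^{-i}\psi(2^it)$ differ by at most $C2^{-(i+1)(1-\gamma)}\omega(t)$. The limit is continuous and additive, so it equals $mt$, and $C'$ depends only on $C$ and $\gamma$. For $\gamma>1$, iterate $|\psi(2t)|\le2|\psi(t)|+C\omega(2t)$. This gives (5) with $m=0$, and with $C'$ depending also on $\sup_{[-1,1]}|\psi|$.

(i) Under (O), apply (5). Under (G$_\gamma$), compare the points $(u,v)$ and $(0,v)$ for $|u|\le1$, and use (B3).

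(ii) The given function vanishes at $a=0$. Hence (5) applies to $\psi=\Delta_a\phi-\Delta_a\phi(0)$, and

$$\Delta_a\phi(t)=m(a)t+O(\omega(t))\quad\text{uniformly in }|a|\le1.$$

If $\gamma>1$, then $m(a)=0$. If $\gamma<1$, then $m(a)=\lim_{t\to\infty}\Delta_a\phi(t)/t$ is additive on $[-1,1]$, and it is bounded there, as $t=1$ shows. In either case $m(a)=ma$ for a constant $m$. So $\ell(t)=\phi(t)-mt^2/2$ satisfies $\Delta_a\ell=O(\omega)$ uniformly in $|a|\le1$. Under (G$_\gamma$), (B3) finishes the proof.

Under (O), $\Delta_a\ell$ is now bounded for each real $a$, and $\Delta_a\Delta_u\Delta_v\ell(0)$ is bounded uniformly. Apply (5) to $\Delta_a\ell-\Delta_a\ell(0)$. The slope must be zero, so $|\Delta_a\ell(t)-\Delta_a\ell(0)|\le C'$ for all $a$ and $t$. Part (i) applies to $\ell$. ∎

### S2 Proof of Theorem 1

**Lemma S2** *Suppose that (3) holds, where $V$ is a steep potential, $W$ is continuous and bounded below, $f$ and $g$ are continuous, and $U$ and $c$ are arbitrary real functions. Then $f$ is affine. If $f$ is not constant, neither is $g$.*

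*Proof.* Assume that $f$ is not constant. By (B2), for fixed $x,x'$,

$$V(y-f(x))-V(y-f(x'))=W(x-g(y))-W(x'-g(y))+O(\omega(y)).\tag{6}$$

*Step 1: $f$ is monotone.* Let $x<x'$ and $f(x)<f(x')$. As $y\to+\infty$, the left side of (6) divided by $\omega(y)$ tends to $+\infty$. Hence the difference of the two $W$ terms tends to $+\infty$. Since $W$ and $g$ are continuous, $g(y)$ tends to $+\infty$ or to $-\infty$.

If $g(y)\to-\infty$, then $u=x-g(y)$ takes all large values, and $W(u+x'-x)-W(u)\to-\infty$ as $u\to+\infty$. This is impossible, because $W$ is bounded below. So $g(y)\to+\infty$.

In the same way, a pair $x<x'$ with $f(x)>f(x')$ forces $g(y)\to-\infty$. The two kinds of pairs cannot coexist. Thus $f$ is monotone and $g$ is not constant.

Replacing $x$ by $-x$ if necessary, assume that $f$ is nondecreasing, so that $g(y)\to+\infty$ as $y\to+\infty$. It suffices to prove that $f$ is concave. Indeed, the substitution $(x,y)\mapsto(-x,-y)$ preserves the hypotheses and replaces $f$ by the nondecreasing function $-f(-\cdot)$. Concavity of that function means convexity of $f$.

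*Step 2: if $f$ is not concave, then $V$ grows exponentially.* Suppose that $f$ is not concave. By continuity there are $x_0$ and $\theta>0$ such that the numbers $b_i=f(x_0+i\theta)$ satisfy

$$\delta:=b_2-2b_1+b_0>0.$$

For each $y>0$, choose $\eta=\eta(y)>0$ with $g(y+\eta)=g(y)+\theta$. Define

$$D_i=V(y-b_i)-V(y+\eta-b_{i+1}).$$

Apply (6) at $y$ to the pair $(x_0+i\theta,\,x_0)$, and at $y+\eta$ to the same pair shifted by $\theta$. The $W$ terms coincide. Therefore, for each fixed $i$,

$$D_i-D_0=O(\omega(y+\eta)).\tag{7}$$

Put $\lambda=b_1-b_0-\eta$ and $t=y+\eta-b_2$, so that $t+\delta=y-b_1-\lambda$. Direct substitution gives

$$D_1-D_0=V(t+\delta)-V(t)-J,\qquad J=\int_{y-b_1}^{y-b_0}\big[V'(u)-V'(u-\lambda)\big]\,du.$$

Now $V(t+\delta)-V(t)\ge\delta V'(t)$, while $\omega(y+\eta)=o(V'(t))$. By (7), for all large $y$,

$$J\ge\tfrac12\delta V'(t)>0.$$

Since $V'$ is nondecreasing and $b_1\ge b_0$, this forces $b_1>b_0$ and $\lambda>0$. In particular $\eta<b_1-b_0$ is bounded.

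We also have $J\le(b_1-b_0)[V'(y-b_0)-V'(t)]$. With $\mu=1+\delta/(2(b_1-b_0))>1$, it follows that

$$V'(y-b_0)\ge\mu V'(t)\ge\mu V'(y-b_2)$$

for all large $y$. Thus $V'$ eventually grows by a factor of at least $\mu$ over every interval of length $b_2-b_0$. Summing a geometric series gives $V(u)\le CV'(u)$ for all large $u$. Integrating $(\log V)'\ge1/C$, we obtain

$$V(u)-V(u-\delta)\ge\kappa V(u)\quad\text{for all large }u,\qquad\kappa=1-e^{-\delta/C}>0.\tag{8}$$

*Step 3: a contradiction.* Fix an integer $N$ and let $y$ be large. Then all the arguments below lie where $V$ is positive and increasing. Since $\lambda>0$, (8) gives

$$D_1=V(y-b_1)-V(y-b_1-\lambda-\delta)\ge\kappa V(y-b_1).$$

Since $\eta>0$, we have $D_i\le V(y-b_i)-V(y-b_{i+1})$, and so $\sum_{i=1}^ND_i\le V(y-b_1)$.

Because $\eta$ is bounded, (7) gives $D_i=D_1+o(V(y-b_1))$. Dividing by $V(y-b_1)$ and letting $y\to\infty$ yields $N\kappa\le1$. This fails for large $N$. Hence $f$ is concave, and therefore affine. ∎

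**Lemma S3** *In Lemma S2, suppose further that $f$ is not constant, that $g$ is admissible, and that $U$ is continuous and not nearly affine. Then $U$, $V$ and $W$ are nearly quadratic.*

*Proof.* By Lemma S2 and an affine change of $x$, we may assume that $f(x)=x$. Substituting $x=-g(v)$ in (3) gives

$$U(-g(v))+V(y+g(v))\approx W(-g(v)-g(y))+c(y).$$

The $W$ term is symmetric in $v$ and $y$. Exchange the two variables and subtract. With $A(v)=U(-g(v))+c(v)$, we get

$$A(v)+V(y+g(v))\approx V(v+g(y))+A(y).$$

This is another instance of (3), with $V$ in place of $W$ and with $-g$ in place of both $f$ and $g$. By Lemma S2, $g$ is affine. It is not constant, so after shifting $W$ we have

$$U(x)+V(y-x)\approx W(x-\beta y)+c(y),\qquad\beta\ne0.\tag{9}$$

Suppose that $\beta=1$. With $Z(t)=V(t)-W(-t)$, relation (9) reads $U(x)+Z(t)\approx c(x+t)$. Setting $t=0$ and $x=0$ in turn gives $U\approx c\approx Z$. Hence $U(x+t)\approx U(x)+U(t)$, and $U$ is nearly affine by Lemma S1(i). This contradicts the assumption.

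So $\beta\ne1$, and the linear forms $x$, $y$, $y-x$ and $x-\beta y$ are pairwise non-proportional. We now take differences as in the proof of the Darmois–Skitovich theorem (Kagan et al., 1973).

Let $\phi$ be one of $U,V,W$. Choose a vector in the kernel of each of the other three forms, scaled so that the argument of $\phi$ equals 1 on it. Take differences of (9) along $a$, $u$ and $v$ times these three vectors, and evaluate at the origin. The other three functions disappear, and (B1) gives $\Delta_a\Delta_u\Delta_v\phi(0)\in\mathcal B$. Apply Lemma S1(ii). ∎

*Proof of Theorem 1.* An equivalent backward model gives (3), where we may take $U$ and $V$ to be steep potentials. By (B1), $U$ is not nearly affine. Setting $y=0$ in (3) shows that $W(u)\to\infty$ as $|u|\to\infty$, so $W$ is bounded below. Lemmas S2 and S3 give the stated conditions. Conversely, under these conditions the model has a linear Gaussian version, which can be reversed. ∎

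### S3 Proofs of Theorems 2 and 3 and Corollary 4

We remove sinks one at a time and reduce to two variables by fixing the others, following the general plan of Peters et al. (2014). Let $V_i\approx-\log p_i$ be steep potentials, and write $e_i=x_i-f_i(x)$. By (B1), $-\log p_M\approx\sum_iV_i(e_i)$.

**Lemma S4** *Let $I$ be a nonempty set of children of $k$, and let $z$ denote the coordinates other than $x_k$. Suppose that*

$$V_k(e_k)+\sum_{i\in I}V_i(e_i)\approx W(x_k-g(z))+c(z),\tag{10}$$

*where $W$ is continuous and $g$ is admissible. Let $j$ be the last member of $I$ in a causal order. Then $f_j$ is affine in $x_k$ for every value of the other variables, and $V_j$ and $W$ are nearly quadratic.*

*Proof.* Fix all coordinates except $x=x_k$ and $y=x_j$. By the choice of $j$, the function

$$U(x)=V_k(e_k)+\sum_{i\in I\setminus\{j\}}V_i(e_i)$$

does not depend on $y$. Thus (10) becomes (3), with $V=V_j$.

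Each $V_i$ is bounded below, so $U(x)/|x|^{1+\gamma}\to\infty$. Hence $U$ is not nearly affine, and setting $y=0$ shows that $W$ is bounded below. Apply Lemma S2 to every choice of the fixed coordinates. Then apply Lemma S3 to a choice for which $f_j$ is not constant in $x_k$. ∎

**Lemma S5** *Let $V$ be a steep potential, let $f$ and $g$ be admissible, and suppose that*

$$V(y-f(z))\approx W(y-g(z))+c(z).$$

*Then $g-f$ is a constant $\delta$, $W\approx V(\cdot+\delta)$, and $c\in\mathcal B$.*

*Proof.* Put $\delta(z)=g(z)-f(z)$ and substitute $y=t+g(z)$. This gives $V(t+\delta(z))\approx W(t)+c(z)$. By (B2),

$$V(t+\delta(z))-V(t+\delta(z'))=O(\omega(t))$$

for fixed $z,z'$. Steepness forces $\delta(z)=\delta(z')$. Fixing $z$, and then fixing $t$, gives the other two claims. ∎

*Proof of Theorem 2.* Let $\tilde M$ be equivalent to $M$, and let $k$ be a sink of $\tilde M$. Then (10) holds with $I$ the set of all children of $k$ in $M$, with $W=-\log\tilde p_k$, and with $g=\tilde f_k$. The function $c$ collects the remaining terms of both log-densities, none of which involves $x_k$.

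If $I$ were nonempty, Lemma S4 would contradict $A_2$. So $k$ is a sink of $M$ as well. By Lemma S5, the two equations for $X_k$ agree as required for a version. The conclusion $c\in\mathcal B$ says that the two models obtained by deleting $k$ are equivalent. Induction on $d$ completes the proof. ∎

*Proof of Theorem 3.* Reversals preserve the density, and versions are equivalent. This proves sufficiency.

For necessity we use induction on $d$, within the class of Lipschitz models that satisfy $A_1$ and whose Gaussian-like noise terms are exactly Gaussian. This class contains $M^\circ$ and is closed under reversals and under deletion of sinks. For Gaussian noise we take $V_i=-\log p_i$.

Let $N$ be in this class, let $\tilde M$ be equivalent to $N$, and let $k$ be a sink of $\tilde M$. As above, (10) holds with $I$ the set of children of $k$ in $N$.

Suppose that $I$ is nonempty, with last member $j$. By Lemma S4, $E_j$ is Gaussian, $W$ is nearly quadratic, and $f_j=a(z)x_k+b(z)$. Since $f_j$ is Lipschitz, $(a(z)-a(z'))x_k$ is bounded in $x_k$ for fixed $z,z'$. Hence $a$ is constant, and $b$ is Lipschitz.

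Replace $W$ by its quadratic polynomial and move $V_j(e_j)$ to the right side of (10). That side becomes

$$Ax_k^2+B(z)x_k+c_1(z),$$

where $A$ is constant and $B$ is admissible. For fixed $z$, the left side still grows faster than $|x_k|^{1+\gamma}$, so $A>0$. Completing the square gives (10) for $I\setminus\{j\}$, with a quadratic $W$.

Repeat this until $I$ is exhausted. The last relation, with $z$ fixed, shows that $V_k$ is nearly quadratic. Thus every edge out of $k$ satisfies conditions 1 and 2 of reversibility.

The edge from $k$ to its earliest child also satisfies condition 3. Reverse it. This removes one child of $k$ and leaves the equations of the other children unchanged. Repeat until $k$ is a sink.

Now $k$ is a sink of both models. Lemma S5 matches the equations for $X_k$ and shows that the models obtained by deleting $k$ are equivalent. Apply the induction hypothesis to them. Reversals in the smaller model are also reversals in the full model, because a sink lies on no directed path between other nodes. This proves necessity.

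If $M$ has no reversible edge, no reversal can be applied to $M^\circ$, so $M$ is identifiable. If it has one, reversing that edge in $M^\circ$ changes the graph. This gives a). Part b) holds because a reversal changes only equations with Gaussian noise. ∎

*Proof of Corollary 4.* Let $\alpha>1+\gamma$. If $\gamma=1$, replace it by a number in $(1,\alpha-1)$, which only enlarges $\mathcal B$. The noise densities are steep. By (B1), they are Gaussian-like only when $\alpha=2$. Theorem 3 gives the first two rows.

If $\alpha\le1+\gamma$, then $|t|^\alpha\in\mathcal B$ by (B3). Hence $\log p_N\in\mathcal B$ for every Lipschitz ANM $N$ with these noise densities. By (2), all such models are equivalent. ∎

### S4 Proof of Theorem 5

Density ratios are unchanged by a change of coordinates. We may therefore assume that each $\psi_j$ is the identity, and we write $\xi_j$ for $\tilde\psi_j$ in the new coordinates. Let $k$ be a sink of $\tilde M$.

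Suppose that $k$ has children in $M$, and let $j$ be the last one. Use $x=\xi_k(x_k)$ and $y=x_j$ as coordinates, and fix the others. Then (3) holds with $V=V_j$, with $f$ equal to $f_j$ as a function of $x$, and with $W=-\log\tilde p_k$. This $W$ is bounded below, since $\tilde p_k$ is steep.

The function $U$ is the negative log-density of $\xi_k(X_k)$ given its parents in $M$, plus terms from the other children, which are bounded below. Hence $e^{-U}$ is integrable, so $U$ is not nearly affine. By Lemmas S2 and S3, $f_j$ is affine in $\xi_k(x_k)$ for every value of the other parents, and $E_j$ is Gaussian-like. This contradicts the assumption.

So $k$ is a sink of both models. Integrating out $x_k$ shows that the two remaining models have a bounded log-density ratio, and induction applies to them. The conditional densities of $X_k$ given the other coordinates $z$ then also have a bounded log-ratio, uniformly in $z$.

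It remains to compare $f=f_k$ with $g=\tilde f_k$, and to determine $\xi=\xi_k$. Move constants into the noise so that $f(0)=g(0)=0$. Let $T(u)=P(\tilde E_k>u)$. Integrating the conditional densities over $x_k>t+f(z)$ gives

$$T\big(\xi(t+f(z))-g(z)\big)\asymp P(E_k>t)\asymp T(\xi(t)),$$

where $\asymp$ means that the ratio is bounded above and away from zero, uniformly in $t$ and $z$.

By steepness, $\tilde p_k(u+\epsilon)/\tilde p_k(u)\to0$ as $u\to\infty$, for each $\epsilon>0$. Hence $T(u+\epsilon)/T(u)\to0$. So the two arguments of $T$ above must approach each other as $t\to\infty$. The same reasoning applies to the lower tail, and we obtain

$$\sup_z\big|\xi(t+f(z))-\xi(t)-g(z)\big|\to0\quad\text{as }|t|\to\infty.\tag{11}$$

Thus $f\equiv0$ implies $g\equiv0$. Exchanging the two models in this argument gives the converse.

Suppose that neither function vanishes identically. Consider the numbers $r$ for which $\xi(t+r)-\xi(t)$ has a finite limit as $|t|\to\infty$. They form a subgroup of $\mathbb R$ that contains the range of $f$, a nondegenerate interval. So the limit exists for every $r$. It is additive and nondecreasing in $r$, and hence equals $\lambda r$ with $\lambda\ge0$. By (11), $g=\lambda f$, and so $\lambda>0$. This proves a).

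If $f$ is unbounded, let $|f(z)|\to\infty$ and apply (11) at $t=y-f(z)$ and at $t=-f(z)$. Subtracting gives

$$\xi(y)-\xi(0)=\lim\big[\xi(y-f(z))-\xi(-f(z))\big]=\lambda y,$$

which proves b). ∎

### S5 Proofs of Theorems 6 and 7

*Proof of Theorem 6.* Below, $c$ and $C$ denote positive constants that do not depend on $n$, $M$ or $h$. Let $Q$ be the distribution with density $q$.

By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5), the probability that $|Q_n(A)-Q(A)|>\epsilon_n$ for some box $A$ is at most $8(n+1)^{2d}e^{-n\epsilon_n^2/32}$. This is below $n^{-2}$ for large $n$. We work on the complementary event.

From (1),

$$Q(A)P_M(B)\le e^{K\rho(A,B)}Q(B)P_M(A)\tag{12}$$

for all boxes $A,B$. Hence $M$ fits.

*Step 1: approximate equivalence.* Put $H=-\log p_M$ and $\hat H=-\log p_{\hat M}$. On $\mathcal M$, the map from $x$ to its vector of residuals fixes the origin and is uniformly bi-Lipschitz. Therefore

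$$c|x|^\alpha-C\le H(x)\le C(1+|x|)^\alpha.$$

Since $\alpha>1+\gamma$, the identity $\int e^hp_M=1$ and (1) give $h(0)\ge-C$. Hence $\log q(x)\ge-C(1+|x|)^\alpha$.

Choose $R=c(\log n)^{1/\alpha}$, with $c$ so small that $q\ge n^{-1/10}$ on the ball of radius $R+1$ for large $n$. For $|u|,|v|\le R$, let $A$ and $B$ be the cubes of volume $n^{-1/10}$ centered at $u$ and $v$. Both have $Q$-probability at least $n^{-1/5}\ge4\epsilon_n$. So (4) gives

$$Q(A)P_{\hat M}(B)\le3e^{K\rho(A,B)}Q(B)P_{\hat M}(A).$$

Multiply this by (12), with $A$ and $B$ exchanged, to obtain

$$P_M(A)P_{\hat M}(B)\le3e^{2K\rho(A,B)}P_M(B)P_{\hat M}(A).$$

By convexity of the potentials and their bounds, $H$ and $\hat H$ are $CR^\alpha$-Lipschitz on the ball of radius $R+1$. They therefore vary by at most 1 on each cube when $n$ is large. It follows that $F=\hat H-H$ satisfies

$$|F(u)-F(v)|\le C\rho(u,v)\quad\text{for }|u|,|v|\le R.\tag{13}$$

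*Step 2: the graph.* Let $G$ be the common graph of $\mathcal C$. We claim that, for $n\ge n_0$, any pair $M\in\mathcal C$, $\hat M\in\mathcal M$ satisfying (13) has every edge of $G$ in the graph of $\hat M$.

Otherwise there is a sequence of such pairs, with $n\to\infty$, in which $\hat M$ lacks one fixed edge of $G$. By compactness, a subsequence converges to a pair in $\mathcal C\times\mathcal M$. The second limit still lacks that edge. Since $R\to\infty$, the two limits satisfy (2). This contradicts Theorem 3a).

Since $M$ fits, $\hat M$ has no more edges than $G$. So its graph is $G$.

*Step 3: the rate.* Number the nodes in a causal order of $G$. Call a function $T$ *controlled* if

$$|T(u)-T(v)|\le CR^\gamma(1+|u-v|)$$

on a ball of radius $cR$ about the origin. For $z=(x_1,\dots,x_{j-1})$ and $y=x_j$, put

$$T_j(z,y)=\hat V_j(y-\hat f_j(z))-V_j(y-f_j(z)),\qquad F_j=T_1+\dots+T_j.$$

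By (13), $F_d=F$ is controlled. Moreover,

$$F_{j-1}(z)+\min\hat V_j=\min_t\big\{F_j(z,t+f_j(z))+V_j(t)\big\},$$

and the minimum is attained at some $t$ with $|t|\le C(1+|z|)$.

Suppose that $F_j$ is controlled, and take $z,z'$ in a sufficiently small constant multiple of its ball. Use the minimizer for $z$ as a candidate for $z'$, and conversely. Since $f_j$ is Lipschitz, this shows that $F_{j-1}$ is controlled. By descending induction every $F_j$ is controlled, and hence so is every $T_j$.

Now let $|z|\le L$ and $\delta=\hat f_j(z)-f_j(z)$, so that $|\delta|\le2KL$. Compare the values of $T_j$ at $(z,t+\hat f_j(z))$ and at $(0,t)$, where $t=cR$ with $c$ small. We obtain

$$|V_j(t+\delta)-V_j(t)|\le CR^\gamma.$$

Convexity and the lower bound on $V_j$ give $V_j'(t-2KL)\ge cR^{\alpha-1}$ for large $n$. Therefore $|\delta|\le CR^{1+\gamma-\alpha}\le Cr_n$. ∎

*Proof of Theorem 7.* Put $e=x_j-f_j(x)$, $R=(3\log n)^{1/\alpha}+2$ and $\Omega=\{x:1+|e|\le R\}$. For $0\le\delta\le1$, the log-ratio $\ell=\log(p_{M_\delta}/p_M)$ satisfies

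$$|\ell|\le\alpha\delta(1+|e|)^{\alpha-1}.$$

Choose $\epsilon>0$ so small that every Borel function bounded in absolute value by $b(x)=\epsilon(1+|e|)^\gamma$ satisfies (1) with constant $K$. This is possible because $|e|\le(K+1)|x|$. If $\delta=cr_n$ with $c$ small enough, then $|\ell|\le b$ on $\Omega$.

Let $\bar\ell$ be $\ell$ clipped to $[-b,b]$. Use the selection $s_0=\exp\min(0,\bar\ell)$ for $M$ and $s_1=\exp\min(0,-\bar\ell)$ for $M_\delta$. Both logarithms satisfy (1) with constant $K$. On $\Omega$,

$$s_0\,p_M=\min(p_M,p_{M_\delta})=s_1\,p_{M_\delta}.$$

The complement of $\Omega$ has probability $O(n^{-2})$ under both models. The two overall selection probabilities are bounded away from zero uniformly in $n$, because $s_0,s_1\ge\exp(-b)$. Hence the two selected distributions are within $O(n^{-2})$ in total variation, and their $n$-fold products are within $O(n^{-1})$. ∎
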